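# Maximum margin classifiers via the ψ-fractional gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classifier is selected by the truncated ψ-Hilfer fractional gradient method of order $\alpha\in]0,1[$, applied with a small step size to the exponential or logistic loss on linearly separable data. We consider odd, sufficiently regular kernels that are concave on $\mathbb R^+$ and satisfy $\psi'(x)\sim\kappa x^{\rho-1}$ with $0\le\rho\le1$. Unless a coordinate stalls, the method maximizes the margin in the $\ell^q$ norm with $q=\alpha+1/\rho$, and the loss tends to zero with an exponent that we determine. Thus the Caputo kernel selects $\ell^{1+\alpha}$, and the Hadamard kernel, modified near the origin, selects $\ell^\infty$. In dimensions one and two, we exclude stalling for almost every initialization. In higher dimensions we do the same if the label-weighted features have constant signs, or if the gradient is evaluated at the current iterate. In every dimension, an exponentially vanishing random perturbation of the step size excludes stalling almost surely.

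**Keywords:** Fractional gradient method; ψ-Hilfer derivative; Implicit bias; Maximum margin.

**MSC 2010:** 26A33; 65K05; 90C25; 68T05.

## 1 Introduction

A fractional gradient method (FGM) with a fixed lower terminal usually misses the minimum of the target function. Chen et al. [2] and Wei et al. [14] addressed this by moving the terminal with the iterates and truncating the resulting series. Vieira, Rodrigues, and Ferreira [13] extended the construction to the ψ-Hilfer derivative of [10]. Their ψ-FGM, which does not depend on the type of the derivative, is
$$x^i_{k+1}=x^i_k-\frac{\theta}{\Gamma(2-\alpha)}\,\partial_if(u_{k-1})\,|u^i_k-u^i_{k-1}|^{1-\alpha},\qquad u_k^i=\psi(x_k^i).\tag{1}$$
The theorems on (1) in [13] identify the limit under the assumption that there is one. For $\psi(x)=x$, the speed of such iterations is discussed qualitatively in [3]. Aggarwal [1] obtained rates for a different method, whose terminal is chosen from the current gradient, and related the order $\alpha$ to Hölder smoothness in $\ell^{1+\alpha}$.

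Classification is a main application of these methods. On separable data the loss has no minimizer, and the classifier is determined by the direction in which the iterates diverge. Gradient descent selects the maximum $\ell^2$ margin [9], and steepest descent selects the maximum margin in its own norm [5]. There are related results for mirror flows [8] and Adam [16]. For steepest flows on locally Lipschitz homogeneous models, limit directions are KKT points of a margin problem [12], and the effect of diagonal reparametrizations is studied in [6]. To our knowledge, the question has not been raised for fractional gradient methods.

We show that the order and the kernel of (1) together determine a norm. Let ψ be admissible in the sense of Definition 2.1, with $\psi'(x)\sim\kappa x^{\rho-1}$ and $0\le\rho\le1$, and let $\theta$ be small. For the exponential and logistic losses, every non-stalling orbit (Definition 2.2) attains in the limit the maximum $\ell^q$ margin $\gamma$, where
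$$q=\alpha+\frac1\rho\in\,]1,\infty].$$
For the three kernels of [13, Sec. 5.1.2], the last two modified near the origin, we obtain the following.

| Kernel | Selected norm | Loss at iteration $k$ |
|---|---|---|
| Caputo, $x$ | $\ell^{1+\alpha}$ | $k^{-\alpha+o(1)}$ |
| Katugampola, $x^\rho$, $0<\rho<1$ | $\ell^{\alpha+1/\rho}$ | $k^{-\alpha+o(1)}$ |
| Hadamard, $\ln x$ | $\ell^\infty$ | $k^{-\alpha\gamma/(1+\gamma)+o(1)}$ |

In dimensions one and two, which is the setting of [13], almost every orbit of (1) is non-stalling. In higher dimensions we prove the analogous statement for label-weighted features of constant sign, for the variant without delay, and for randomly perturbed steps.

The proof shows that, after a change of variables, (1) asymptotically performs $\ell^{1+\alpha}$ steepest descent. We then compare the logarithm of the loss with the length of the path, an idea taken from [5, 11]. Two features prevent an application of the results above. For $\rho<1$ the change of variables is sublinear, or even logarithmic. More importantly, the method has memory: one very small partial derivative slows its coordinate for an arbitrarily long time.

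Section 2 fixes the setting, and Section 3 contains the change of variables and the stability estimates. The margin and the rate are obtained in Section 4. Section 5 deals with stalling.

## 2 Kernels, losses and the iterative method

Throughout, $0<\alpha<1$, $p=1+\alpha$, $p'=p/\alpha$, and $\|\cdot\|=\|\cdot\|_p$. Superscripts denote coordinates, and $c,C$ are positive constants that may change from line to line.

**Definition 2.1** *An odd function $\psi\in C^1(\mathbb R)$ is an admissible kernel of index $\rho\in[0,1]$ if $\psi'$ is positive and nonincreasing on $[0,\infty[$, $\psi'(x)\sim\kappa x^{\rho-1}$ as $x\to+\infty$ for some $\kappa>0$, and*
$$|\ln\psi'(x)-\ln\psi'(\tilde x)|\le C|\psi(x)-\psi(\tilde x)|,\qquad x,\tilde x\in\mathbb R.$$
*We put $q=\alpha+1/\rho$, with $q=\infty$ if $\rho=0$.*

The identity is admissible with $\rho=1$. Since weights may have either sign, the other classical kernels must be modified near zero and extended as odd functions. We can keep $x^\rho$ for $x\ge b>0$ and use $b^\rho[(2-\rho)x/b-(1-\rho)(x/b)^2]$ on $[0,b]$. Likewise, we can keep $\ln x$ for $x\ge e$ and use $x/e$ on $[0,e]$, which gives $\rho=0$ and $\kappa=1$. The choice of modification does not affect our conclusions.

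Let $a_1,\dots,a_N\in\mathbb R^n$ be the samples multiplied by their labels, and let $m(u)=\min_j\langle a_j,u\rangle$. We assume that no coordinate vanishes in all the $a_j$, and that the data are separable:
$$\gamma=\max_{\|u\|_q\le1}m(u)>0.$$
Let $w$ be a maximizer. If $\rho>0$, then $\hat u=w/\gamma$ is the unique minimizer of $\|u\|_q$ subject to $m(u)\ge1$. For $\ell(t)=e^{-t}$ or $\ell(t)=\ln(1+e^{-t})$, we set
$$f(u)=\sum_j\ell(\langle a_j,u\rangle),\qquad G=-\nabla f,\qquad S(u)=\sum_j|\ell'(\langle a_j,u\rangle)|.$$
From $ce^{-|t|}\le\ell''\le|\ell'|$ and $\ell/(1+\ell)\le|\ell'|\le\ell$ we get
$$\frac f{1+f}\le S\le f,\qquad \|G\|+\|\nabla^2f\|\le CS,\qquad\langle G,w\rangle\ge\gamma S,\qquad\partial_i^2f\ge ce^{-C\|u\|}.\tag{2}$$
The functions $\ln f$, $\ln S$, and $\nabla\ln f$ are Lipschitz, and $-\ln f=m+O(1)$ as $f\to0$.

Put $D=1$ for the exponential loss and $D=\prod_j(1+e^{\langle a_j,u\rangle})$ for the logistic loss. Then $1\le D\le Ce^{C\|u\|}$, and $Q^i=DG^i$ is a real exponential sum $\sum_lb_le^{\langle\lambda_l,u\rangle}$ with at most $2^N$ terms.

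We study the following slight extension of (1), in which $G_k=G(u_k)$ and $\tau=\theta/\Gamma(2-\alpha)$:
$$x^i_{k+1}=x^i_k+\tau(1+\omega^i_k)\,G^i_{k-d}\,|u^i_k-u^i_{k-1}|^{1-\alpha},\qquad k\ge1.\tag{3}$$
Here $d\in\{0,1\}$, $|\omega_k^i|\le\frac12$, and $\omega^i_k\to0$. The method (1) is the case $d=1$, $\omega=0$. The case $d=0$ corresponds to expanding at the current iterate, as in [14].

**Definition 2.2** *An orbit of (3) is regular if $x^i_k\ne x^i_{k-1}$ for all $i$ and all $k\ge1$. A regular orbit is non-stalling if each coordinate $i$ satisfies one of the following conditions:*

(a) *for some $A\ge1$, we have $|G^i_k|\ge\exp(-k^A)$ for all large $k$;*

(b) $G^i_k=O(2^{-k})$.

Some restriction is unavoidable. If $G^i_k=0$ for a single $k\ge1$, then the $i$-th coordinate is eventually constant.

We use two known results. The first is the Turán–Nazarov inequality.

**Theorem 2.3** *(cf. [7]) Let $Q(t)=\sum_{l=1}^Lb_le^{\lambda_lt}$ with real $\lambda_l$, let $I$ be a bounded interval, and let $E\subset I$ have positive measure. Then, with an absolute constant $C$,*
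$$\sup_I|Q|\le e^{|I|\max|\lambda_l|}\,(C|I|/|E|)^{L-1}\sup_E|Q|.$$

The second follows from the o-minimality of the real exponential field [15] and the monotonicity theorem [4, Ch. 3].

**Theorem 2.4** *If the zero set of a real exponential sum on $\mathbb R^2$ is the graph of a function $\zeta:\mathbb R\to\mathbb R$, then $\zeta$ is monotone on some half-line $[t_0,\infty[$.*

## 3 Auxiliary results

We first introduce a variable in which the kernel is absorbed into the target function. Let
$$Y(x)=\int_0^x\psi'(t)^{\alpha/p}\,dt,\qquad U=\psi\circ Y^{-1},\qquad\text{so that}\quad U'\circ Y=(\psi')^{1/p}.$$
The function $U$ is an odd bijection of $\mathbb R$, concave on $[0,\infty[$, and both $U$ and $\ln U'$ are Lipschitz. Since $Y(x)\sim Cx^{(1+\alpha\rho)/p}$, there is $\kappa_1>0$ such that, as $t\to+\infty$,
$$U'(t)\sim\kappa_1t^{-\sigma},\qquad\sigma=\frac{1-\rho}{1+\alpha\rho}=1-\frac pq\in[0,1].\tag{4}$$
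If $\rho=0$, then $\kappa_1=\kappa p$ and $U(t)\sim\kappa p\ln t$.

We apply $Y$ and $U$ coordinatewise and define
$$F=f\circ U,\qquad M=-\ln F,\qquad g=-\nabla F,\qquad g^i(y)=U'(y^i)\,G^i(U(y)).$$
The gradient $\nabla M=g/F$ is bounded and Lipschitz. Hence $g$ is Lipschitz on each sublevel set of $F$. Along an orbit we write $y_k=Y(x_k)$, and $F_k,M_k,g_k$ for the values at $y_k$. We also put
$$v_k=y_k-y_{k-1},\qquad s_k=\|v_k\|,\qquad\nu_k=\|g_k\|_{p'}.$$

**Lemma 3.1** *With $C$ independent of $\theta$, we have $|v^i_{k+1}|\le C\theta F_{k-d}|v^i_k|^{1-\alpha}$ and*
$$v^i_{k+1}=\tau e^{\varepsilon^i_k}\,g^i_{k-d}\,|v^i_k|^{1-\alpha},\qquad|\varepsilon^i_k|\le2|\omega^i_k|+C(|v^i_k|+|v^i_{k+1}|).\tag{5}$$

**Proof:** By the mean value theorem, there are $\xi$ between $y^i_k,y^i_{k+1}$ and $\xi'$ between $y^i_{k-1},y^i_k$ such that
$$v^i_{k+1}=\tau(1+\omega^i_k)\,U'(\xi)^\alpha\,U'(\xi')^{1-\alpha}\,G^i_{k-d}\,|v^i_k|^{1-\alpha}.$$
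The first claim follows because $U'$ is bounded, and the second because $\ln U'$ is Lipschitz. ■

**Lemma 3.2** *Let $\mathcal K\subset\mathbb R^{2n}$ be compact. There is $\theta_0>0$ such that, for $0<\theta\le\theta_0$, the sequences $s_k$ and $F_k$ are bounded uniformly in $(x_0,x_1)\in\mathcal K$ and in $\omega$. Moreover, $F_k$ converges, and*
$$\sum_k(s_k^2+P_k)<\infty,\qquad M_{k+1}-M_k\ge-C(s_k^2+s_{k+1}^2),\tag{6}$$
*where $P_k=\langle g_{k-d},v_{k+1}\rangle=\sum_i|g^i_{k-d}||v^i_{k+1}|$.*

**Proof:** Choose $R\ge1$ and $B$ such that $s_1\le R$ and $F_0,F_1\le B$ on $\mathcal K$. Suppose that $s_j\le R$ and $F_j\le B+1$ for $j\le k$. For small $\theta$, Lemma 3.1 gives $s_{k+1}\le R$. It then gives $|v^i_{k+1}|\le C\theta|g^i_{k-d}|$, and so $P_k\ge s_{k+1}^2/(C\theta)$. By Taylor's formula, with $\Lambda$ depending on $B$ and $R$ but not on $\theta$,
$$F_{k+1}\le F_k-P_k+\Lambda(s_k+s_{k+1})s_{k+1}.$$
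Since $\Lambda s_ks_{k+1}\le R^{-2}s_k^2+\Lambda^2R^2s_{k+1}^2/4$, for small $\theta$ we obtain
$$F_{k+1}+R^{-2}s_{k+1}^2+s_{k+1}^2+\tfrac12P_k\le F_k+R^{-2}s_k^2.$$
Thus $F_{k+1}\le B+1$, which closes the induction. The same inequality gives the summability and the convergence of $F_k$. Finally, Taylor's formula for $M$ gives $M_{k+1}-M_k=P_k/F_{k-d}+O(s_k^2+s_{k+1}^2)$. ■

From now on, $(x_0,x_1)\in\mathcal K$ and $\theta\le\theta_0$ is fixed. In particular,
$$s_k\to0,\qquad\varepsilon^i_k\to0,\qquad\|y_k\|+\|u_k\|\le Ck,\qquad\|g_j-g_k\|_{p'}\le C\|y_j-y_k\|.$$
The first assertion of the next lemma rests on the argument of [2] and [13, Thm. 5.1].

**Lemma 3.3** *On a regular orbit, $y_k$ does not converge, $\nu_{k+1}/\nu_k\to1$, and $s_k\le C\nu_k^{1/\alpha}$.*

**Proof:** Suppose that $y_k\to y^*$. By (2), some $g^i(y^*)$ is nonzero. Then (5) gives $|v^i_{k+1}|\ge c|v^i_k|^{1-\alpha}>|v^i_k|>0$ for large $k$, which contradicts $s_k\to0$.

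By (5) and Hölder's inequality,
$$s_{k+1}\le C\nu_{k-d}\,s_k^{1-\alpha}.\tag{7}$$
Hence $\nu_{k+1}=\nu_k+o(\nu_{k-d})$. If $\nu_k<\nu_{k-1}/2$ for all large $k$, then $\sum s_k<\infty$, which has been excluded. So $\nu_k\ge\nu_{k-1}/2$ for arbitrarily large $k$. For large $k$ this inequality passes from $k$ to $k+1$, and therefore $\nu_{k+1}/\nu_k\to1$.

Now (7) shows that $t_k=s_k/\nu_k^{1/\alpha}$ satisfies $t_{k+1}\le Ct_k^{1-\alpha}$. Thus $t_k$ is bounded. ■

The exponent $q$ enters through the following estimate.

**Lemma 3.4** *Let $r=\|y\|$ and $u=U(y)$. We always have $\|g(y)\|_{p'}\ge cS(u)U'(r)$. Moreover, as $r\to\infty$,*
$$\|g(y)\|_{p'}\ge(\gamma-o(1))\,S(u)\,U'(r),\qquad\|u\|_q\le(1+o(1))\,U(r).$$

**Proof:** By (2) and Hölder's inequality,
$$\gamma S(u)U'(r)\le\sum_ig^iw^i\,\frac{U'(r)}{U'(y^i)}\le\|g\|_{p'}\left\|\Big(w^i\frac{U'(r)}{U'(y^i)}\Big)_i\right\|.$$
Each ratio is at most $1$. This proves the first claim, and also the second if $\sigma=0$, since then $q=p$.

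Let $\sigma>0$. Treating $|y^i|\ge\sqrt r$ and $|y^i|<\sqrt r$ separately, we get from (4) that each ratio is at most $(|y^i|/r)^\sigma+o(1)$. Since $1/p=1/q+\sigma/p$, Hölder's inequality bounds the last norm by $\|w\|_q\|y/r\|^\sigma+o(1)=1+o(1)$.

For $\rho=0$ we have $\|u\|_\infty\le U(r)$. For $\rho>0$, the last claim follows from $U(t)\sim Ct^{p/q}$. ■

## 4 The classifier selected by the ψ-FGM

In this section the orbit is non-stalling.

### 4.1 Asymptotic steepest descent

Let $T_k=\lceil\ln^2k\rceil$ and $W_k=\sum_{j=k-T_k}^ks_j$. We call a large index $k$ *calm* if $W_k\le\nu_k/\ln k$. We put $J(g)^i=\operatorname{sgn}(g^i)|g^i|^{1/\alpha}$. Up to a positive factor, $J(g_k)$ is the $\ell^p$ steepest descent direction of $F$ at $y_k$.

**Proposition 4.1** *As $k\to\infty$ through calm indices, $v_k=\tau^{1/\alpha}J(g_k)+o(\nu_k^{1/\alpha})$. Consequently,*
$$s_k\sim(\tau\nu_k)^{1/\alpha},\qquad M_k-M_{k-1}=(1+o(1))\frac{\nu_ks_k}{F_k}+O(s_k^2).\tag{8}$$

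**Proof:** Write $T=T_k$. Iterating (5), we get
$$\ln|v^i_k|=\sum_{l=0}^{T-1}(1-\alpha)^l\ln\big(\tau|g^i_{k-1-l-d}|\big)+(1-\alpha)^T\ln|v^i_{k-T}|+o(1).\tag{9}$$
Since $k$ is calm, each $g^i_j$ in this sum equals $g^i_k+o(\nu_k)$, uniformly in $j$. The factor $(1-\alpha)^T$ decays faster than every power of $k$, and $\ln\nu_k=o(k)$ by Lemma 3.3. Fix $\delta>0$.

If $|g^i_k|\le\delta\nu_k$, then (9) and the boundedness of $s_j$ give $|v^i_k|\le(1+o(1))(2\tau\delta\nu_k)^{1/\alpha}$.

If $|g^i_k|>\delta\nu_k$ and $k$ is large, then coordinate $i$ cannot satisfy (b), because $2^{-k}=o(\nu_k)$. So it satisfies (a). Since $U'(y^i_j)\ge c/j$, we have $\ln|g^i_j|\ge-Cj^A$ for large $j$, and (5) gives $\ln|v^i_j|\ge-Cj^A$. The term containing $v^i_{k-T}$ in (9) is therefore $o(1)$. Moreover, $g^i_j/g^i_k=1+o(1)$ throughout the sum. Hence $v^i_k=(1+o(1))\tau^{1/\alpha}J(g_k)^i$.

Letting $\delta\to0$ proves the first claim. Then (8) follows from $\|J(g_k)\|=\nu_k^{1/\alpha}$, $\langle g_k,J(g_k)\rangle=\nu_k^{1+1/\alpha}$, and Taylor's formula for $M$ at $y_k$. ■

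Let $r_k=1+\|y_0\|+\sum_{j\le k}s_j$, so that $r_k\ge\|y_k\|$.

**Proposition 4.2** *All large indices are calm, $M_k\to\infty$, and*
$$\alpha\ln k\le M_k+p\ln r_k+C.\tag{10}$$

**Proof:** Suppose that $k$ is large and not calm. For $k-T_k\le j\le k$ we have $\nu_j\le\nu_k+CW_k\le CW_k\ln k$. Lemma 3.3 then gives $W_k\le C(\ln k)^2(W_k\ln k)^{1/\alpha}$. Since $1/\alpha>1$ and $W_k>0$, there is $A_1$ such that
$$W_k\ge(\ln k)^{-A_1}\quad\text{for all large non-calm }k.\tag{11}$$
By the Cauchy–Schwarz inequality, each such index contributes at least $W_k^2/(T_k+1)$ to $\sum s_j^2$ over its window. Each $j$ lies in at most $T_k+1$ of the windows that end by time $k$. Thus, by (6), at most $(\ln k)^C$ indices $j\le k$ are not calm.

Let $\Sigma_k$ be the sum of $s_j$ over these indices. Since $r_j\ge1+\Sigma_j$, we have
$$\sum_{j\le k,\ j\text{ not calm}}\ln\frac{r_j}{r_{j-1}}\le\ln(1+\Sigma_k)\le C\ln\ln k.$$
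By (2), (4), and Lemma 3.4, $\nu_j\ge cF_j/r_j$. Using (8) at calm indices and (6) at the others, we obtain
$$M_k\ge c\ln r_k-C\ln\ln k.\tag{12}$$

Next, (6) implies $F_j\ge cF_k$ for $j\le k$. At least $k/2$ indices $j\le k$ are calm and large, so (8) gives $r_k\ge ck(F_k/r_k)^{1/\alpha}$. This is (10).

Together, (10) and (12) yield $M_k\ge c\ln k$ for large $k$. Hence $s_k\le CF_k^{1/\alpha}\le Ck^{-c}$, and the inequality in (11) fails for every large $k$. All large indices are therefore calm. ■

### 4.2 The margin and the rate of convergence

**Theorem 4.3** *Let ψ be an admissible kernel of index $\rho\in[0,1]$, let $q=\alpha+1/\rho$, and let $0<\theta\le\theta_0$. Every non-stalling orbit of (3) starting in $\mathcal K$ satisfies*
$$\lim_{k\to\infty}\frac{m(u_k)}{\|u_k\|_q}=\gamma.$$
*If $\rho>0$, then*
$$\frac{u_k}{\ln k}\to\alpha\,\hat u,\qquad f(u_k)=k^{-\alpha+o(1)}.$$
*If $\rho=0$, then*
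$$\frac{\|u_k\|_\infty}{\ln k}\to\frac{\alpha\kappa}{1+\kappa\gamma},\qquad f(u_k)=k^{-\frac{\alpha\kappa\gamma}{1+\kappa\gamma}+o(1)}.$$

**Proof:** By Proposition 4.2, $F_k\to0$. Hence $\|y_k\|\to\infty$ and $S(u_k)/F_k\to1$. Lemma 3.4 and the monotonicity of $U'$ give $\nu_k/F_k\ge(\gamma-o(1))U'(r_k)$. Since $\ln U'$ is Lipschitz, $U(r_k)-U(r_{k-1})\sim U'(r_k)s_k$. Summing (8), we get
$$M_k\ge(\gamma-o(1))\,U(r_k).$$
On the other hand, by Lemma 3.4,
$$M_k=m(u_k)+O(1)\le\gamma\|u_k\|_q+O(1)\le(\gamma+o(1))\,U(r_k).$$
Therefore
$$M_k\sim m(u_k)\sim\gamma\|u_k\|_q\sim\gamma\,U(r_k),\tag{13}$$
which proves the first claim.

For the rate we need a converse to (10). Fix $\epsilon\in]0,1[$ and let $\mathcal J=\{j\le k:r_j>(1-\epsilon)r_k\}$. Then $\min\mathcal J\to\infty$ and $\sum_{\mathcal J}s_j\ge\epsilon r_k$. By (13) and the concavity of $U$, we have $M_j\ge(1-\epsilon-o(1))M_k$ on $\mathcal J$. By (8),
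$$s_j^p\le C\nu_js_j\le CF_j\,(M_j-M_{j-1}+Cs_j^2).$$
The expressions in parentheses are nonnegative, and their sum over $\mathcal J$ is at most $M_k+C$. Hölder's inequality now gives
$$(\epsilon r_k)^p\le k^\alpha\sum_{\mathcal J}s_j^p\le k^\alpha e^{-(1-\epsilon-o(1))M_k}.$$
As $\epsilon$ is arbitrary, this and (10) imply
$$\alpha\ln k=(1+o(1))M_k+p\ln r_k.\tag{14}$$

If $\rho=0$, then $p\ln r_k\sim M_k/(\kappa\gamma)$ by (13), and both formulas follow from (13) and (14).

If $\rho>0$, then $\ln r_k=o(M_k)$, so $M_k\sim\alpha\ln k$. The vectors $u_k/m(u_k)$ have margin $1$, and their $\ell^q$ norms tend to $1/\gamma=\|\hat u\|_q$. By the uniqueness of $\hat u$, they converge to $\hat u$. ■

For example, take the single sample $a_1=(2,1)$ and $\alpha=0.8$. The ratio $u^1_k/u^2_k$ tends to $2^{5/4}$ for the Caputo kernel, to $2^{5/9}$ for the kernel $x^{1/2}$, and to $1$ for the Hadamard kernel. For the classical gradient method the limit is $2$.

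## 5 Absence of stalling

We start with two elementary facts.

**Lemma 5.1** *If $d=1$ and $\omega=0$, then the orbit of almost every initial pair is regular.*

**Proof:** Consider the map $\mathcal T:(u_{k-1},u_k)\mapsto(u_k,u_{k+1})$, and put $\Delta=u_k-u_{k-1}$. The map is $C^1$ outside the null set $Z=\{\prod_i\Delta^i=0\}$. Differentiating (3) with respect to $u_{k-1}$, we see that the Jacobian of $\mathcal T$ vanishes exactly where
$$\det\big(\operatorname{diag}(\Delta)\,\nabla^2f(u_{k-1})+(1-\alpha)\operatorname{diag}G(u_{k-1})\big)=0.$$
This determinant is analytic in $(u_{k-1},\Delta)$, and it is not identically zero on $\Delta=0$. So $\mathcal T$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. Hence $\bigcup_{k\ge0}\mathcal T^{-k}Z$ is null. ■

We say that feature $i$ has *constant sign* if $a^i_j\ge0$ for all $j$, or $a^i_j\le0$ for all $j$.

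**Lemma 5.2** *If feature $i$ has constant sign, then coordinate $i$ satisfies (a).*

**Proof:** We have $|G^i|\ge c\,\partial_i^2f\ge ce^{-C\|u\|}$ and $\|u_k\|\le Ck$. ■

### 5.1 The one and two dimensional cases

**Theorem 5.3** *If $n\le2$, then every regular orbit is non-stalling.*

**Proof:** For $n=1$, separability and Lemma 5.2 suffice. Let $n=2$ and $Z_i=\{G^i=0\}$. If feature $i$ has constant sign, then $Z_i$ is empty.

Suppose that feature $1$ does not have constant sign. Then $f$ is strictly convex and coercive in $u^1$, so $Z_1$ is the graph $u^1=\zeta(u^2)$ of an analytic function. Its derivative $-\partial_1\partial_2f/\partial_1^2f$ is bounded, because samples with $a_j^1=0$ contribute to neither term. On $Z_1$ we have $w^2G^2\ge\gamma S>0$. Hence $\varphi(t)=f(\zeta(t),t)$ is strictly monotone. The same holds for $Z_2$.

*Step 1: $\|u_k\|\to\infty$.* Let $u^*$ be a limit point of the orbit. If $G^1(u^*)G^2(u^*)\ne0$, then $s_{k+1}\le CP_k$ whenever $k$ is large and $u_k$ is near $u^*$. Since $\sum P_k<\infty$, the orbit is trapped near $u^*$ and converges, contrary to Lemma 3.3. Thus all limit points lie in $Z_1\cup Z_2$ and on the level set $f=\lim F_k$. There are at most two such points. As the steps tend to zero, an isolated limit point is the limit of the sequence, which again contradicts Lemma 3.3.

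*Step 2: a scalar recurrence.* By symmetry and Lemma 5.2, it suffices to treat coordinate $1$ when feature $1$ does not have constant sign. Since ψ is odd, we may reverse either coordinate axis. We can therefore assume that $w^2>0$ and, by Theorem 2.4, that $\zeta$ is nondecreasing on $[t_0,\infty[$.

The function $\varphi(t)=\min_{u^1}f(u^1,t)$ is convex and strictly decreasing, so it tends to $+\infty$ as $t\to-\infty$. Since $\varphi(u_k^2)\le F_k$, the sequence $u^2_k$ is bounded below.

Put $e_k=\zeta(u^2_k)-u^1_k$. Then $e_{k+1}-e_k\to0$, and $e_k\ne0$ for $k\ge1$ by regularity. We have $G^1(u)=\int_{u^1}^{\zeta(u^2)}\partial_1^2f(t,u^2)\,dt$. By (2) and the Lipschitz continuity of $\ln S$, it follows that $G^1_k$ has the sign of $e_k$ and
$$ce^{-Ck}|e_k|\le|G^1_k|\le CS(u_k)|e_k|.\tag{15}$$
Hence (3) gives
$$e_{k+1}=e_k-\eta_ke_{k-d}+b_k,\qquad0\le\eta_k\to0,\qquad b_k=\zeta(u^2_{k+1})-\zeta(u^2_k).\tag{16}$$
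By (15) and $\langle G,w\rangle\ge\gamma S$, there is $\delta>0$ such that $|e_k|\le2\delta$ implies $G^2_k>0$. By Step 1, $u^2_k\to+\infty$ along such indices. Therefore, for large $k$,
$$|e_k|\le\delta\quad\Longrightarrow\quad u^2_{k+1}>u^2_k\ge t_0\ \text{ and }\ b_k\ge0.\tag{17}$$

*Step 3: $e_k>0$ for infinitely many $k$.* Suppose that $e_k>0$ and $e_k\ge e_{k-1}/2$ for some sufficiently large $k$. If $e_k\le\delta$, then (16) and (17) give $e_{k+1}\ge(1-2\eta_k)e_k\ge e_k/2$. If $e_k>\delta$, then $e_{k+1}\ge e_k/2$ because the increments are small. By induction $e_j\ge c2^{-j}$ for $j\ge k$, and (15) gives (a).

If there is no such $k$, then $e_k$ eventually never passes from negative to positive values. Thus $0<e_k<e_{k-1}/2$ for all large $k$, and (15) gives (b).

*Step 4: $e_k<0$ for all large $k$.* If $\inf_{k\ge1}|e_k|>0$, then (15) gives (a). Otherwise, (16) and (17) show that eventually $e_k$ increases to $0$ and $u^2_k$ increases to $+\infty$. Moreover, $u^1_k$ decreases and $\zeta(u^2_k)$ is nondecreasing. These two sequences have a common limit $\zeta_\infty$, with $\zeta(u^2_k)\le\zeta_\infty\le u^1_k$. Since $G^1$ is decreasing in $u^1$,
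$$|G^1_k|\ge|G^1(\zeta_\infty,u^2_k)|.$$
If the exponential sum $Q^1(\zeta_\infty,\cdot)$ is not identically zero, its leading term shows that the right-hand side is at least $e^{-Ck}$ for large $k$. This is (a). If it is identically zero, then $\zeta$ is constant, and reversing the first axis reduces the problem to Step 3. ■

### 5.2 The higher dimensional case

Without the delay, a volume estimate works in every dimension.

**Theorem 5.4** *If $d=0$ and $\omega=0$, then the orbit of almost every initial pair in $\mathcal K$ is non-stalling.*

**Proof:** Write $\Delta_k=u_k-u_{k-1}$. By Lemma 3.2, there is $R'$ with $|\Delta^i_k|\le R'$ for all orbits starting in $\mathcal K$. Let $\Omega$ be the set of pairs $(u,u')$ with $0<|u'^i-u^i|\le R'$ for all $i$, and define
$$d\mu=\frac{du\,du'}{\prod_i|u'^i-u^i|}.$$
For each sign pattern of $u'-u$, this is Lebesgue measure in the coordinates $(u',(\ln|u'^i-u^i|)_i)$. The same is true with $u$ in place of $u'$ as the first coordinate.

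For fixed $u_k$, the map $\mathcal T:(u_{k-1},u_k)\mapsto(u_k,u_{k+1})$ acts separately on each $\ln|\Delta^i_k|$. On $\Omega\cap\mathcal T^{-1}\Omega$,
$$\frac{\partial\ln|\Delta^i_{k+1}|}{\partial\ln|\Delta^i_k|}=(1-\alpha)\frac{\psi'(x^i_{k+1})(x^i_{k+1}-x^i_k)}{\Delta^i_{k+1}}\ge c,$$
by Definition 2.1. The map is at most $2^n$-to-one there. Hence $\mu(\Omega\cap\mathcal T^{-1}E)\le C\mu(E)$ for measurable $E\subset\Omega$.

Fix $\epsilon\in]0,\frac12[$. Let $B_k$ be the set of pairs $(u_0,u_1)$ arising from $\mathcal K$, with $\min_i|\Delta^i_1|\ge\epsilon$, for which $k\ge1$ is the first index such that $\min_i|G^i_k|<\epsilon e^{-k^2}$. From (3) and Definition 2.1,
$$|\Delta^i_{j+1}|\ge ce^{-Cj}|G^i_j||\Delta^i_j|^{1-\alpha}.$$
So on $B_k$ we have $-C(k^2+\ln\frac1\epsilon)\le\ln|\Delta^i_k|\le C$.

The last inequality in (2), applied along lines parallel to the $i$-th axis, shows that
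$$\big|\{u:\|u\|\le Ck,\ |G^i(u)|<\epsilon e^{-k^2}\}\big|\le\epsilon e^{-k^2+Ck}.$$
Pulling back $k-1$ times, we obtain
$$\mu(B_k)\le\epsilon\,e^{-k^2+Ck}\big(k^2+\ln\tfrac1\epsilon\big)^n.$$
Thus $\bigcup_kB_k$ has Lebesgue measure $O(\epsilon\ln^n\frac1\epsilon)$. Every other pair with $\min_i|\Delta^i_1|\ge\epsilon$ has a regular orbit that satisfies (a) in all coordinates. Letting $\epsilon\to0$ completes the proof. ■

In the delayed case the Jacobian can vanish, and this argument does not apply. A very small perturbation of the step size can be used instead.

**Theorem 5.5** *Let $d\in\{0,1\}$, and let the $\omega^i_k$ be independent and uniformly distributed on $[-2^{-k},2^{-k}]$. Suppose that $x^i_1\ne x^i_0$ and $G^i_0G^i_1\ne0$ for all $i$. Then the orbit is almost surely non-stalling.*

**Proof:** Condition on the orbit up to $u_k$, and assume that no $G^i_j$ with $j\le k$ vanishes. Pass from $u_k$ to $u_{k+1}$ by updating one coordinate at a time. The increment of coordinate $l$ is
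$$t=\psi\big(x^l_k+(1+\omega^l_k)h\big)-\psi(x^l_k),$$
where $h\ne0$ is determined by the past.

Let $I$ be the interval between $0$ and the value of $t$ at $\omega^l_k=2^{-k}$. By Lemma 3.2, $|I|\le C$. Hence $\psi'$ varies by a bounded factor on the corresponding interval, and the conditional density of $t$ is at most $C2^k/|I|$.

As a function of $t$, the value of $Q^i$ after this update is an exponential sum $Q(t)$ with at most $L=2^N$ terms and bounded exponents. If $Q(0)\ne0$, then Theorem 2.3 gives
$$\big|\{t\in I:|Q(t)|\le\lambda|Q(0)|\}\big|\le C\lambda^{1/L}|I|,\qquad0<\lambda\le1.$$
Letting $\lambda\to0$ and using induction, we see that almost surely no $Q^i$ ever vanishes. In particular, the orbit is regular.

For $\lambda=4^{-kL}$, the conditional probability that $|Q(t)|\le\lambda|Q(0)|$ is at most $C2^{-k}$. By the Borel–Cantelli lemma, almost surely
$$|Q^i(u_{k+1})|\ge4^{-kLn}|Q^i(u_k)|$$
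for all $i$ and all large $k$. Since $D(u_k)\le e^{Ck}$, we obtain $|G^i_k|\ge e^{-Ck^2}$ for large $k$, which gives (a). ■

Combining the results of this section, we arrive at the following statement.

**Corollary 5.6** *Let ψ be admissible and $0<\theta\le\theta_0$. The conclusions of Theorem 4.3 hold in each of the following situations:*

1. *for the method (1) with $n\le2$, for every regular orbit starting in $\mathcal K$, and hence for almost every initial pair in $\mathcal K$;*
2. *for the method (1) in any dimension if all features have constant sign, again for every regular orbit starting in $\mathcal K$;*
3. *for $d=0$ and $\omega=0$ in any dimension, for almost every initial pair in $\mathcal K$;*
4. *almost surely in any dimension, for the initial pairs in $\mathcal K$ and the random steps of Theorem 5.5.*

## 6 Conclusions

In the truncated ψ-FGM, the order of differentiation and the kernel determine which solution is found. For admissible kernels, small steps, and separable data, non-stalling orbits maximize the $\ell^{\alpha+1/\rho}$ margin. Every exponent in $]1,\infty]$ occurs, and the Euclidean margin corresponds to $\alpha+1/\rho=2$. The loss decays like $k^{-\alpha+o(1)}$ when $\rho>0$. For Hadamard-type kernels the exponent is smaller and depends on the margin of the data.

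Three cases are not covered. We have not proved that almost every orbit of the unperturbed delayed method (1) is non-stalling when $n\ge3$ and the features change sign. Kernels with $\rho>1$, such as $x^2$, have unbounded derivative and fall outside Lemma 3.2. The variable order algorithms of [13] also require a separate analysis.
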